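# Optimal control of quasi-variational inequalities with pointwise first-order constraints: a sharp rank condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider pointwise constraints $Lz(x)\in C(x,\theta(x))$ on a bounded domain of $\mathbb R^d$ that is star-shaped with respect to a ball. Here $Lz$ is the projection of $\nabla z$ on a fixed space of matrices, and the convex sets $C$ vary continuously between two fixed balls centred at $0$. Let $k$ be the least rank of a nonzero matrix in that space. We prove that weak convergence of $\theta$ in $W^{1,p}$ always gives Mosco convergence of the constraint sets if and only if $p>d-k$. The usual argument needs $p>d$. In $H^1_0$, with one unconstrained state variable, the existence theorem of Adly, Bergounioux and Ait Mansour for optimal controls extends to these constraints if and only if $k\ge d-1$. In dimension three it therefore holds for the curl and fails for the gradient.

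**Keywords** Optimal control · Quasi-variational inequalities · Mosco convergence · Gradient constraints · Counterexamples

## 1 Introduction

Existence results for the optimal control of quasi-variational inequalities (QVI) usually rest on a continuity property of the constraint map. Adly, Bergounioux and Ait Mansour [2] study

$$(\mathcal P)\qquad \min\{J(v,u):\ v\in\mathcal T(u),\ u\in U_{ad}\},$$

where $\mathcal T(u)$ is the set of solutions to

$$v\in\mathbb K(v),\qquad \langle Av-Bu,w-v\rangle\ge0\quad\forall w\in\mathbb K(v).\tag{1.1}$$

They obtain states and optimal controls under the hypothesis

$$(\mathrm M)\qquad v_n\rightharpoonup v\ \Longrightarrow\ \mathbb K(v_n)\text{ Mosco-converges to }\mathbb K(v).$$

In their conclusion they observe that the compactness hidden in (M) puts pointwise constraints out of reach. We determine exactly how far their theorem can be pushed when the pointwise constraint bears on first derivatives. A model case is a state $v=(y,\theta)$ with

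$$\mathbb K(y,\theta)=\{(z,\vartheta):\ |Lz|\le G(x,y,\theta)\ \text{a.e.}\}.$$

For instance, $L$ is the gradient in elastoplastic torsion and the curl in superconductivity, and $\theta$ is a temperature [13,17].

Up to an isomorphism of its range, every nonzero homogeneous first-order operator with constant coefficients has the form $Lz=P\nabla z$, where $P$ is the orthogonal projection on a subspace $\mathbb M\neq\{0\}$ of $\mathbb R^{m\times d}$. The answer depends only on

$$k=\min\{\operatorname{rank}M:\ M\in\mathbb M\setminus\{0\}\}.$$

The domain is bounded and star-shaped with respect to a ball. The constraints are continuous, bounded and nondegenerate, as made precise in Definition 1. We prove the following.

1. Weak convergence in $W_0^{1,p}$ gives Mosco convergence for all such constraints if and only if $p>d-k$ (Corollary 1).
2. In $H_0^1$, problem $(\mathcal P)$ is solvable for all such constraints, under the remaining hypotheses of [2], if and only if $k\ge d-1$ (Theorem 3).

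| $L$ | $k$ | Mosco stability | $(\mathcal P)$ always solvable |
|---|---|---|---|
| gradient, symmetric gradient | $1$ | $p>d-1$ | $d\le2$ |
| curl, trace-free symmetric gradient | $2$ | $p>d-2$ | $d\le3$ |
| divergence | $d$ | every $p>1$ | every $d$ |

Thus (M) does cover a class of pointwise constraints, with bounds that need not converge uniformly. For the remaining operators the conclusion itself is false, so no other method can extend the theorem to them.

Let us compare with earlier work. To our knowledge, the available criteria for Mosco convergence of such sets require uniform convergence of the bounds; see [8,13], [14, Proposition 2.3] and [17, Sect. 2.2]. Through the Sobolev embedding they give $p>d$. When the constraint makes the whole state equicontinuous, existence can be proved without (M) [13,17]. That argument gives no control on an unconstrained variable $\theta$. Obstacle constraints, which we do not treat, are studied by capacity in [11] and by order methods in [4,9].

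Section 2 fixes the setting. Section 3 proves a decomposition of the multipliers, which is the main tool. Section 4 contains the stability theorem and its sharpness. Section 5 deals with the control problem and with examples.

## 2 The constrained problem

### 2.1 Setting

Throughout, $d\ge2$ and $\Omega\subset\mathbb R^d$ is bounded, open and star-shaped with respect to an open ball $B_0$. Matrices carry the Frobenius product $M:M'$ and its norm. For $1<p<\infty$ we set $X_p=W_0^{1,p}(\Omega;\mathbb R^m)$ and $\|z\|=\|\nabla z\|_{L^p}$. Elements of $X_p$ are extended by zero.

The operator $L$ has *constant rank* [16] if the rank of the map $\mathbb L(\xi):e\mapsto P(e\otimes\xi)$ does not depend on $\xi\ne0$. All operators in the table have this property. We assume it only where we say so.

**Definition 1** An *admissible constraint* is a map $C$ from $\Omega\times\mathbb R^l$ to the compact convex subsets of $\mathbb M$ that is continuous for the Hausdorff distance $d_H$ and satisfies

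$$\{M\in\mathbb M:|M|\le a\}\subset C(x,\tau)\subset\{M\in\mathbb M:|M|\le b\}$$

for some constants $0<a\le b$. For measurable $\theta:\Omega\to\mathbb R^l$ we set

$$K(\theta)=\{z\in X_p:\ Lz(x)\in C(x,\theta(x))\ \text{a.e.}\}.$$

These sets are closed and convex, and they contain $0$.

### 2.2 Mosco convergence and the abstract theorem

Closed convex sets $K_n$ Mosco-converge to $K$ [15] if

(i) every weak cluster point of a sequence $z_n\in K_n$ lies in $K$;

(ii) $\operatorname{dist}(z,K_n)\to0$ for every $z\in K$.

Let $V=X_2\times H_0^1(\Omega)$. We call $(A,B,U_{ad},J)$ *standard data* if

- $A:V\to V'$ is continuous, bounded on bounded sets and strongly monotone;
- $B$ is a compact linear map from a Hilbert space $U$ to $V'$;
- $U_{ad}\subset U$ is nonempty, closed and convex;
- $J:V\times U\to\mathbb R$ is convex and lower semicontinuous, and either $U_{ad}$ is bounded or $J$ is coercive in $u$, uniformly in $v$.

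We use the following case of [2, Theorems 1–3].

**Proposition 1** *Let $\mathbb K:V\rightrightarrows V$ satisfy* (M) *and have closed convex values containing $0$. For all standard data, every $\mathcal T(u)$ is nonempty and $(\mathcal P)$ has a solution.*

### 2.3 A trace inequality

For $s>0$ and $1<q<\infty$, let $H^{s,q}=\{g_s*f:f\in L^q(\mathbb R^d)\}$, where $g_s$ is the Bessel kernel [1]. This is $W^{s,q}(\mathbb R^d)$ when $s$ is an integer. Weak convergence in $H^{s,q}_{loc}(\Omega)$ means weak convergence in $H^{s,q}$ after multiplication by any $\chi\in C_c^\infty(\Omega)$.

For $0<\beta<d$, let $\mathcal F_\beta$ be the set of functions $w\ge0$ with $\int w\le1$ and $\int_{B(x,r)}w\le r^\beta$ for every ball. Put

$$[h]_\beta=\sup_{w\in\mathcal F_\beta}\int|h|\,w\,dx,\qquad T_{\varepsilon,\zeta}\,x=(1+\varepsilon)x-\varepsilon\zeta\quad(\varepsilon>0,\ \zeta\in B_0).$$

The next lemma is a form of the classical trace inequality [1].

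**Lemma 1** *Let $sq>d-\beta$. Then:*

(i) *$[h]_\beta\le c\|h\|_{H^{s,q}}$;*

(ii) *if $h_n\rightharpoonup0$ in $H^{s,q}$ with supports in a fixed compact set, then $[h_n]_\beta\to0$;*

(iii) *for $h\in H^{s,q}$, $\sup_{\zeta\in B_0}[h\circ T_{\varepsilon,\zeta}-h]_\beta\to0$ as $\varepsilon\to0$.*

*Proof* Let $\Gamma_t$ be the heat kernel and $w\in\mathcal F_\beta$. We have $\|\Gamma_t*w\|_{L^1}\le1$ and $\|\Gamma_t*w\|_{L^\infty}\le ct^{(\beta-d)/2}$, hence $\|\Gamma_t*w\|_{L^{q'}}\le ct^{(\beta-d)/(2q)}$. Since $g_s=c_s\int_0^\infty t^{s/2-1}e^{-t}\Gamma_t\,dt$, it follows that $\|g_s*w\|_{L^{q'}}\le c$. Hölder's inequality gives (i).

For (ii), use Rellich's theorem and apply (i) with a slightly smaller $s$.

Push-forward by the expanding map $T_{\varepsilon,\zeta}$ preserves $\mathcal F_\beta$, so $[h\circ T_{\varepsilon,\zeta}]_\beta\le[h]_\beta$. Assertion (iii) is clear for $h\in C_c^\infty$, and it extends by density and (i). □

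## 3 A decomposition of the multipliers

Multipliers for the constraint are $\mathbb M$-valued fields $\sigma$ that are bounded in $L^1$ and have a controlled divergence. They may concentrate on very small sets. We show that the part concentrating below dimension $k$ cancels against smooth test functions.

**Proposition 2** *Let $0<\beta<k$, $1<p<\infty$, $0<\varepsilon<1$, and let $E\subset\Omega$ be compact. There is a constant $c$ with the following property. Suppose that $\sigma:\Omega\to\mathbb M$ and $F:\Omega\to\mathbb R^{m\times d}$ satisfy*

$$\|\sigma\|_{L^1}\le1,\qquad\|F\|_{L^{p'}}\le1,\qquad\operatorname{div}(\sigma-F)=0\ \text{ in }\Omega.$$

*Then there is a measurable set $S\subset E$ such that $|\sigma|1_S\in c\,\mathcal F_\beta$ and*

$$\Big|\int_{\Omega\setminus S}\sigma:\psi\,dx\Big|\le\varepsilon\big(\|\psi\|_\infty+\|\nabla\psi\|_\infty\big)\tag{3.1}$$

*for every $C^1$ field $\psi$ supported in $E$.*

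The number $k$ is known to be the sharp lower bound for the dimension of $\mathbb M$-valued divergence-free measures [5,6]. Mass estimates on thin sets are given in [12]. Here we need a bound that is uniform in $\sigma$ and holds at all scales. We combine the translation invariance used in [5] with a sorting of cubes by martingale increments, in the spirit of [7].

Fix $\kappa\in(\beta/k,1)$. For a large integer $R$ put $D=\lfloor R/\log R\rfloor$ and $\gamma=(3d/D)^k$. Since $\log\gamma/\log R\to-k$, we can fix $R$ such that $2D<R$ and

$$(1-2D/R)^d>\kappa,\qquad R^{-d}\le\gamma<1,\qquad\gamma^\kappa\le R^{-\beta}.\tag{3.2}$$

Cubes are half-open, and each is divided into $R^d$ equal children. A child of $Q$ is *central* if its distance to $\partial Q$ is at least $D/R$ times the side of $Q$. Let $\mathcal D_N(Q)$ be the set of descendants of $Q$ after $N$ divisions. Given $\sigma$, we write

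$$\mu=|\sigma|\,dx,\qquad M_Q=\frac1{\mu(Q)}\int_Q\sigma\,dx\in\mathbb M,\qquad \mathcal V_N(Q)=\sum_{Q'\in\mathcal D_N(Q)}\mu(Q')\,|M_{Q'}-M_Q|^2,$$

with $M_Q=0$ if $\mu(Q)=0$.

**Lemma 2** *For every $\eta>0$ there is $N$ with the following property. Let $\sigma\in L^1(Q;\mathbb M)$ and $F\in L^1(Q;\mathbb R^{m\times d})$ satisfy $\operatorname{div}(\sigma-F)=0$ in the interior of a cube $Q$. If*

$$|M_Q|\ge\eta,\qquad\mathcal V_N(Q)\le\mu(Q)/N,\qquad\int_Q|F|\,dx\le\mu(Q)/N,$$

*then $\mu(Q')\le\gamma\mu(Q)$ for every central child $Q'$.*

*Proof* By scaling we may assume that $Q$ is the unit cube and $\mu(Q)=1$. Suppose there is a counterexample $(\sigma_N,F_N)$ for every $N$, with measure $\mu_N$ and mean $M^N=M_Q$. Along a subsequence, the offending child $Q'$ is fixed, $\mu_N$ converges weakly to a probability $\bar\mu$ on $\overline Q$, and $M^N\to M\in\mathbb M$ with $|M|\ge\eta$. In particular $\bar\mu(\overline{Q'})\ge\gamma$.

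Let $\varphi$ be a scalar test function in the interior of $Q$. Freeze $\nabla\varphi$ on each cube of $\mathcal D_N(Q)$ and apply the Cauchy–Schwarz inequality. This gives

$$\Big|\int\sigma_N\nabla\varphi\,dx-\int M^N\nabla\varphi\,d\mu_N\Big|\le c_\varphi\,(R^{-N}+N^{-1/2}).$$

Moreover $\int\sigma_N\nabla\varphi=\int F_N\nabla\varphi\to0$. Hence $M\nabla\bar\mu=0$ in the interior of $Q$. There, $\bar\mu$ is invariant under translations along the row space of $M$, which contains $k$ orthonormal vectors $e_1,\dots,e_k$.

Consider the vectors $2\sqrt d\,R^{-1}\sum_i n_ie_i$ with integers $0\le n_i<D/(2d)$. There are at least $(D/(2d))^k$ of them, and their lengths are less than $D/R$. The corresponding translates of $\overline{Q'}$ are pairwise disjoint and lie in the interior of $Q$. Thus $\bar\mu(\overline{Q'})\le(2d/D)^k<\gamma$, a contradiction. □

*Proof of Proposition 2* Put $\eta=\varepsilon/4$ and take $N$ from Lemma 2. Fix $h>0$ with $\sqrt d\,h<\min\{\varepsilon,\operatorname{dist}(E,\partial\Omega)\}$. For a shift $e\in[0,h)^d$, let $Q_j(x)$ be the cube of the grid $e+hR^{-j}\mathbb Z^d$ that contains $x$. We remove four sets from $E$.

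*Points with too few central steps.* Call step $j\geq 0$ central for $x$ if $Q_{j+1}(x)$ is a central child of $Q_j(x)$. For fixed $x$ and uniformly random $e$, these events are independent and have probability $(1-2D/R)^d>\kappa$. By the strong law of large numbers there is $n_1$, independent of $x$, such that with probability at least $1-\eta$,

$$\text{for every }j,\text{ at most }(1-\kappa)j+n_1\text{ of the first }j\text{ steps are not central.}\tag{3.3}$$

By Fubini's theorem we can fix $e$ so that the set $Z_1$ of points violating (3.3) has $\mu(Z_1)\le\eta$. From now on we use only the cubes of side $h$ that meet $E$, and their descendants. They all lie in $\Omega$.

*Points in too many rough cubes.* Call $Q$ *rough* if $\mathcal V_N(Q)>\mu(Q)/N$. The functions $x\mapsto M_{Q_j(x)}$ are the conditional expectations of $\sigma/|\sigma|$ with respect to $\mu$. Their increments are orthogonal in $L^2(\mu)$, so $\sum_Q\mathcal V_N(Q)\le N$. Therefore $\sum_{Q\text{ rough}}\mu(Q)\le N^2$. The set $Z_2$ of points lying in more than $N^2/\eta$ rough cubes has $\mu(Z_2)\le\eta$.

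*Cubes where $F$ is large.* Call $Q$ *loaded* if $\int_Q|F|>\mu(Q)/N$. Let $Z_3$ be the union of the loaded cubes with $\int_Q|F|>t|Q|$. Summing over the maximal ones, we get

$$t|Z_3|\le\int_{Z_3}|F|\le|Z_3|^{1/p},\qquad\text{hence}\qquad\mu(Z_3)\le N\int_{Z_3}|F|\le Nt^{-p'/p}.$$

We choose $t$ so that the last quantity equals $\eta$.

*Cubes where $\sigma$ cancels.* Let $Z_4$ be the union of the cubes with $|M_Q|<\eta$. Its $\mu$-measure need not be small. However, freezing $\psi$ on each maximal such cube gives

$$\Big|\int_{Z_4}\sigma:\psi\,dx\Big|\le\eta\|\psi\|_\infty+\sqrt d\,h\|\nabla\psi\|_\infty.$$

The set $S=E\setminus(Z_1\cup Z_2\cup Z_3\cup Z_4)$ therefore satisfies (3.1).

Now fix $x\in S$ and $j\ge0$, and write $Q_i=Q_i(x)$. Let $i_*$ be the largest $i\le j$ for which $Q_i$ is loaded, or $0$ if there is none. Since $x\notin Z_3$,

$$\mu(Q_{i_*})\le c_1R^{-di_*}\le c_1\gamma^{i_*},\qquad c_1=\max\{1,Nth^d\}.$$

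For $i_*<i<j$ the cube $Q_i$ is not loaded and $|M_{Q_i}|\ge\eta$. Lemma 2 gives $\mu(Q_{i+1})\le\gamma\mu(Q_i)$ unless $Q_i$ is rough or step $i$ is not central. There are at most $N^2/\eta+(1-\kappa)j+n_1$ such exceptions. By (3.2),

$$\mu(Q_j)\le c_1\gamma^{\kappa j-1-n_1-N^2/\eta}\le c_2R^{-\beta j}.$$

A ball of radius at most $hR^{-j}$ meets at most $3^d$ cubes of that side, and each one that meets $S$ obeys this estimate. For radii larger than $h$ we use $\mu(\Omega)\le1$. Thus $|\sigma|1_S\in c\,\mathcal F_\beta$, with $c$ independent of $\sigma$ and $F$. □

## 4 Stability of the constraint sets

### 4.1 Above the critical exponent

**Theorem 1** *Let $C$ be admissible, $1<p,q<\infty$ and $sq>d-k$. If $\theta_n\rightharpoonup\theta$ in $H^{s,q}_{loc}(\Omega;\mathbb R^l)$, then $K(\theta_n)$ Mosco-converges to $K(\theta)$ in $X_p$.*

*Proof* Write $C_n(x)=C(x,\theta_n(x))$. Since $\theta_n\to\theta$ in measure, $d_H(C_n(x),C(x,\theta(x)))\to0$ in $L^1(\Omega)$. The functional $z\mapsto\int\operatorname{dist}(Lz,C(x,\theta))\,dx$ therefore tends to $0$ along any sequence $z_n\in K(\theta_n)$. It is convex and continuous, hence weakly lower semicontinuous. This proves condition (i).

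Suppose that (ii) fails. Along a subsequence, $\operatorname{dist}(z,K(\theta_n))>\delta$ for some $z\in K(\theta)$ and $\delta>0$.

*Step 1: separation.* Let $\mathcal C_n$ be the closed convex set of $w\in L^p(\Omega;\mathbb M)$ with $w(x)\in C_n(x)$ a.e. The image under $L$ of the closed ball of centre $z$ and radius $\delta$ is convex, weakly compact and disjoint from $\mathcal C_n$. Hence there is $\sigma_n\in L^{p'}(\Omega;\mathbb M)$ such that the functional $f_n(\cdot)=\int\sigma_n:L(\cdot)$ satisfies

$$\sup_{w\in\mathcal C_n}\int\sigma_n:w<f_n(z)-\delta\|f_n\|_{X_p'}.\tag{4.1}$$

The left side is at least $a\|\sigma_n\|_{L^1}$. Thus $f_n\ne0$, and we normalize $\|f_n\|_{X_p'}=1$. Then $\|\sigma_n\|_{L^1}\le\|z\|/a$. By the Hahn–Banach theorem, $\operatorname{div}(\sigma_n-F_n)=0$ for some $F_n$ with $\|F_n\|_{L^{p'}}=1$.

*Step 2: smoothing.* Let $\rho\in C_c^\infty(B_0)$ be a probability density and put

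$$z_\varepsilon(x)=\frac1{1+\varepsilon}\int z(T_{\varepsilon,\zeta}x)\rho(\zeta)\,d\zeta,\qquad\psi_\varepsilon(x)=Lz_\varepsilon(x)=\int(Lz)(T_{\varepsilon,\zeta}x)\rho(\zeta)\,d\zeta.$$

Since $\Omega$ is star-shaped with respect to $B_0$, we have $z_\varepsilon\in C_c^\infty(\Omega;\mathbb R^m)$. Also $|\psi_\varepsilon|\le b$, and $\|z_\varepsilon-z\|\le\delta/2$ for small $\varepsilon$.

Let $S$ be measurable. In (4.1), take $w(x)$ equal to the projection of $\psi_\varepsilon(x)$ on $C_n(x)$ for $x\in S$, and equal to $0$ elsewhere. We obtain

$$\frac\delta2\le\int_S\operatorname{dist}(\psi_\varepsilon,C_n)\,|\sigma_n|+\Big|\int_{\Omega\setminus S}\sigma_n:\psi_\varepsilon\Big|.\tag{4.2}$$

*Step 3: choice of $S$.* Fix $\beta>0$ with $d-sq<\beta<k$. Let $E_i=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge1/i\}$. Apply Proposition 2 to a fixed multiple of $(\sigma_n,F_n)$. It gives sets $S_n^i\subset E_i$ and constants $c_i$, independent of $n$, such that $|\sigma_n|1_{S_n^i}\in c_i\mathcal F_\beta$ and (3.1) holds for $\sigma_n$ on $E_i$ with accuracy $1/i$.

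Put $\Sigma_n^i=S_n^1\cup\dots\cup S_n^i$. Along a diagonal subsequence the limits $m_i=\lim_n\int_{\Sigma_n^i}|\sigma_n|$ exist. They are nondecreasing and bounded. Fix $i_0$ such that $b(m_i-m_{i_0})\le\delta/4$ for all $i\ge i_0$. This index does not depend on $\varepsilon$.

For fixed $\varepsilon$, use (4.2) with $S=S_n^i$ and $i$ so large that $\operatorname{supp}\psi_\varepsilon\subset E_i$. Outside $\Sigma_n^{i_0}$, bound the distance by $b$. Letting $n\to\infty$ and then $i\to\infty$, we find

$$\frac\delta4\le\limsup_n\int_{\Sigma_n^{i_0}}\operatorname{dist}(\psi_\varepsilon,C_n)\,|\sigma_n|\qquad\text{for all small }\varepsilon.\tag{4.3}$$

*Step 4: the contradiction.* Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ on a compact neighbourhood $E'$ of $E_{i_0}$. For every $\eta>0$ there is $c_\eta$ such that

$$d_H\big(C(x',\tau'),C(x,\tau)\big)\le\eta(1+|\tau|)+c_\eta\big(|x-x'|+|\tau-\tau'|\big)\qquad(x,x'\in E').$$

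Indeed, the left side is at most $b$. This settles the case $|\tau|\ge b/\eta$, and the other case follows from uniform continuity on compact sets.

For $x\in E_{i_0}$ and small $\varepsilon$ we have $T_{\varepsilon,\zeta}x\in E'$, and convexity gives

$$\operatorname{dist}(\psi_\varepsilon(x),C_n(x))\le\int d_H\big(C(T_{\varepsilon,\zeta}x,\theta(T_{\varepsilon,\zeta}x)),\,C(x,\theta_n(x))\big)\rho(\zeta)\,d\zeta.$$

The functions $|\sigma_n|1_{\Sigma_n^{i_0}}$ lie in a fixed multiple of $\mathcal F_\beta$. The integral in (4.3) is therefore at most a constant times

$$\eta\big(1+[\chi\theta_n]_\beta\big)+c_\eta\Big(\varepsilon+\sup_\zeta[(\chi\theta)\circ T_{\varepsilon,\zeta}-\chi\theta]_\beta+[\chi\theta-\chi\theta_n]_\beta\Big).$$

Let $n\to\infty$, then $\varepsilon\to0$, then $\eta\to0$. By Lemma 1 this bound tends to $0$, which contradicts (4.3). □

### 4.2 At and below the critical exponent

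In this subsection $k<d$. Fix a smooth nonincreasing function $G$ with $G=2$ on $(-\infty,0]$ and $G=1$ on $[1,\infty)$. For scalar $\theta$ let

$$K(\theta)=\{z\in X_p:\ |Lz|\le G(\theta)\ \text{a.e.}\}.\tag{4.4}$$

Take $M\in\mathbb M$ of rank $k$ with $|M|=1$, and let $\Pi$ be its row space. We may assume $0\in\Omega$, and we write $x=(x',x'')\in\Pi\times\Pi^\perp$.

Choose a logarithmic cut-off $\chi_0\in C_c^\infty(\Omega;[0,1])$, equal to $1$ near $0$, with $|x||\nabla\chi_0|\le1/3$. Set $z_0(x)=\frac32\chi_0(x)Mx$. Then $|\nabla z_0|\le2$, so $z_0\in K(0)$. Also $\nabla z_0=\frac32M$ on a product of open cubes $O'\times O''\Subset\Omega$.

Fix a probability density $\varphi\in C_c^\infty(O')$. Since the rows of $M$ lie in $\Pi$, we may integrate by parts on slices and define

$$h_z(x'')=\int_{O'}\varphi(x')\,M:Lz(x',x'')\,dx'=-\int_{O'}z(x',x'')\cdot M\nabla\varphi(x')\,dx'.\tag{4.5}$$

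The map $z\mapsto h_z$ is linear and bounded from $X_p$ to $W^{1,p}(O'')$. Let $\Lambda(z)$ be the mean of $h_z$ over $O''$. Then $\Lambda\in X_p'$ and $\Lambda(z_0)=3/2$.

**Theorem 2** *Let $1<p,q<\infty$ and $s>0$, and let $K$ be given by* (4.4).

(i) *Suppose $p\le d-k$. There are sequences $\theta_n\rightharpoonup0$ in $W_0^{1,p}(\Omega)$, with $\sup_n\|\theta_n\|$ as small as we wish, such that every strong cluster point $z$ of a sequence $z_n\in K(\theta_n)$ satisfies $\Lambda(z)\le1$.*

(ii) *Suppose $sq\le d-k$ and $L$ has constant rank. There is $\phi\in H^{s,q}$ with compact support in $\Omega$ such that $\Lambda\le1$ on $K(t\phi)$ for every $t>0$.*

In case (ii), Mosco continuity fails even along a line segment.

*Proof* (i) We use the critical perforation of [10] in the variables $x''$. Divide $O''$ into equal cubes $Q$ of side $\delta_n\to0$, and fix $\lambda>0$. Points of $\Pi^\perp$ have zero $p$-capacity. So for large $n$ there is a ball $B_Q$, concentric with $Q$ and of radius less than $\delta_n/4$, whose $p$-capacity relative to the inscribed ball of $Q$ equals $\lambda|Q|$.

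Let $\phi_n$ be the sum of the corresponding capacitary potentials. Then $\phi_n=1$ on each $B_Q$ and $\int|\nabla\phi_n|^p=\lambda|O''|$. Poincaré's inequality gives $\|\phi_n\|_{L^p}\le c\delta_n\lambda^{1/p}$. Put $\theta_n=\chi(x')\phi_n(x'')$, where $\chi\in C_c^\infty(O')$ equals $1$ on $\operatorname{supp}\varphi$. Then $\theta_n\rightharpoonup0$ and $\|\theta_n\|\le c\lambda^{1/p}$.

Let $z_n\in K(\theta_n)$ converge strongly to $z$ along a subsequence. Put $h_n=h_{z_n}$, so that $h_n\le1$ a.e. on each $B_Q$. Take $\tilde h\in C^\infty(\overline{O''})$ and set $e_n=\tilde h-h_n$. Denoting means by the subscript $Q$, we have

$$e_n-(e_n)_Q\ge(h_n)_Q-1-o(1)\quad\text{on }B_Q,$$

uniformly in $Q$. Multiply the left side by a cut-off that equals $1$ on $B_Q$, is supported in the inscribed ball and has gradient at most $c/\delta_n$. The definition of capacity and Poincaré's inequality give

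$$\lambda|Q|\,\big((h_n)_Q-1-o(1)\big)_+^p\le c\int_Q|\nabla e_n|^p.$$

Summing over $Q$ and passing to the limit, we get $\lambda\int(h_z-1)_+^p\le c\int|\nabla(\tilde h-h_z)|^p$. The right side can be made arbitrarily small. Hence $h_z\le1$.

(ii) We first show that $h_z$ is continuous whenever $Lz$ is bounded. By the constant rank condition, the Moore–Penrose inverse $\mathbb L(\xi)^\dagger$ is smooth and homogeneous of degree $-1$ for $\xi\neq0$. By Mikhlin's theorem, the field with Fourier transform $(\mathbb L(\xi)^\dagger\widehat{Lz})\otimes\xi$ lies in $L^r$ for all $1<r<\infty$. It is curl-free, so it is the gradient of a continuous function $\tilde z$. Since $\mathbb L\mathbb L^\dagger\mathbb L=\mathbb L$, we have $L\tilde z=Lz$. By (4.5), $h_z=h_{\tilde z}$ is continuous.

Since $sq\le d-k$, the Bessel kernel $g_s$ of $\Pi^\perp$ is not in $L^{q'}$. Hence there is $0\le f\in L^q(\Pi^\perp)$ with $(g_s*f)(0)=\infty$. For a dense sequence $(a_j)$ in $\Pi^\perp$, put

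$$\phi_\Pi=\sum_j2^{-j}(g_s*f)(\cdot-a_j)\in H^{s,q}(\Pi^\perp).\tag{4.6}$$

This function is lower semicontinuous and infinite on a dense set. Every set $\{\phi_\Pi>c\}$ is therefore open and dense.

Let $\phi(x)=\chi(x)\phi_\Pi(x'')$, where $\chi\in C_c^\infty(\Omega)$ equals $1$ on $O'\times O''$. The map $h\mapsto\chi(x)h(x'')$ is bounded between Sobolev spaces of the same integer order. By interpolation, $\phi\in H^{s,q}$.

If $z\in K(t\phi)$ and $t>0$, then $h_z\le1$ on $O''\cap\{\phi_\Pi>1/t\}$. By continuity, $h_z\le1$ on all of $O''$. □

Since $z_0\in K(0)$ and $\Lambda(z_0)=3/2$, Theorems 1 and 2(i) give the exact range of the Mosco hypothesis.

**Corollary 1** *Let $1<p<\infty$. The following are equivalent:*

(a) *for every admissible $C$, $\theta_n\rightharpoonup\theta$ in $W_0^{1,p}$ implies that $K(\theta_n)$ Mosco-converges to $K(\theta)$ in $X_p$;*

(b) *$p>d-k$.*

## 5 The optimal control problem

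### 5.1 Existence and nonexistence

We now take $p=2$ and $v=(y,\theta)\in V$. The admissible constraint may depend on the whole state, so $l=m+1$ and

$$\mathbb K(v)=\{z\in X_2:\ Lz\in C(x,y,\theta)\ \text{a.e.}\}\times H_0^1(\Omega).$$

**Theorem 3**

(i) *If $k\ge d-1$, then for every admissible $C$ and all standard data, each $\mathcal T(u)$ is nonempty and $(\mathcal P)$ has a solution.*

(ii) *If $k\le d-2$, there are standard data for which $(\mathcal P)$, with the constraint $|Lz|\le G(\theta)$, is feasible but has no solution. One can take $A$ Lipschitz, $U_{ad}=U$ and, for any $\alpha>0$,*

$$J(v,u)=\|y-y_d\|_{L^2}^2+\alpha\|u\|_U^2.\tag{5.1}$$

(iii) *If $k\le d-2$ and $L$ has constant rank, then* (ii) *holds with $U=\mathbb R$, with $A$ equal to $-\Delta$ minus a smooth load, and with exactly one state for each control. Moreover, there is a continuous, affine, strongly monotone $A$ for which $\mathcal T(0)=\emptyset$.*

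*Proof* Part (i) follows from Proposition 1 and from Theorem 1 with $s=1$ and $q=2$.

For the other parts we keep the notation of Sect. 4.2. Let $Y(\theta)$ be the projection of $z_0$ on the set (4.4) in $X_2$. Thus $Y(0)=z_0$. Since $0\in K(\theta)$,

$$\|Y(\theta)\|\le\|z_0\|,\qquad(z_0-Y(\theta),z_0)_{X_2}\ge\|z_0-Y(\theta)\|^2.\tag{5.2}$$

In particular, a sequence $Y(\theta_n)$ that converges weakly to $z_0$ converges strongly.

For a Lipschitz map $\Psi:X_2\to H_0^1(\Omega)$, put $\nu=(1+\operatorname{Lip}(\Psi)^2)^{-1}$ and

$$A_\Psi(y,\theta)=\big(-\Delta(y-z_0),\ -\nu\Delta(\theta-\Psi(y))\big).$$

This operator is Lipschitz. By Young's inequality it is strongly monotone with constant $\nu/2$. For $u=0$, problem (1.1) reads

$$y=Y(\theta),\qquad\theta=\Psi(y).\tag{5.3}$$

We prove (ii) by distinguishing two cases.

*Case 1: $Y$ is not continuous at $0$.* Choose $\theta_n$ with $\|\theta_n\|\le2^{-n}$ such that $Y(\theta_n)$ stays away from $z_0$ and converges weakly. Call the limit $y_d$. By (5.2), $y_d\ne z_0$. Take $\Psi=0$, $U=\ell^2$ and the compact operator

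$$Bu=\Big(0,\,-\Delta\sum_nn\,u_n\theta_n\Big).$$

The control with entry $1/n$ in position $n$, and zeros elsewhere, has the state $(Y(\theta_n),\theta_n)$. By Rellich's theorem the infimum of (5.1) is $0$. Attaining it would require $u=0$ and $y=y_d$, whereas $u=0$ gives $y=z_0$.

*Case 2: $Y$ is continuous at $0$.* Take the sequence of Theorem 2(i), with norms so small that $y_n=Y(\theta_n)$ satisfies $\Lambda(y_n)\ge5/4$ for all $n$. By that theorem, $(y_n)$ has no strong cluster point. Passing to a subsequence, we find $y_d$ and $\delta>0$ with

$$y_n\rightharpoonup y_d,\qquad\|y_n-y_d\|\ge\delta,\qquad\|y_n-y_j\|\ge2\delta\quad(n\ne j).$$

Again $y_d\ne z_0$ by (5.2). The map

$$\Psi(y)=\sum_n\big(1-\|y-y_n\|/\delta\big)_+\,\theta_n$$

is Lipschitz, because its terms are uniformly Lipschitz and at most one is nonzero at each point. It satisfies $\Psi(y_n)=\theta_n$ and $\Psi(y_d)=0$.

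Take $A=A_\Psi$ and any compact $B$. By (5.3), every $(y_n,\theta_n)$ belongs to $\mathcal T(0)$, so the infimum of (5.1) is $0$. No element of $\mathcal T(0)$ has first component $y_d$, since $Y(\Psi(y_d))=z_0$. This proves (ii).

For (iii), take $\phi$ from Theorem 2(ii) with $s=1$ and $q=2$. Choose $\Psi=0$, $U=\mathbb R$ and $Bu=(0,-u\Delta\phi)$. The only state for the control $u$ is $(Y(u\phi),u\phi)$. Let $y_d$ be a weak cluster point of $Y(\phi/n)$. Then $\Lambda(y_d)\le1$, so $y_d\ne z_0$. As in Case 1, the infimum $0$ is not attained.

Finally, choose $\Psi(y)=(\Lambda(y)-5/4)\phi$. A solution of (5.3) would satisfy $y=Y(t\phi)$ with $t=\Lambda(y)-5/4$. If $t>0$, then $\Lambda(y)\le1$ and so $t<0$. We may take $\phi\ge0$ by choosing a nonnegative cut-off. Then $t\le0$ gives $K(t\phi)=K(0)$, hence $y=z_0$ and $t=1/4$. Both cases are impossible. □

### 5.2 Examples

**Example 1** *A local problem with no state.* For the gradient, nonexistence needs no coupling in $A$. Let $m=1$, $L=\nabla$ and $d\ge3$. Let $w$ be the projection of $z_0$ on $K_1=\{z\in H_0^1(\Omega):|\nabla z|\le1\}$. It is Lipschitz continuous.

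Take a dense sequence of unit vectors $e_j$. For $\Pi=\mathbb Re_j$, let $\phi_j$ be the function (4.6) with $s=1$ and $q=2$, extended to be constant along $e_j$. With $c_j>0$ small enough,

$$\phi=\operatorname{dist}(\cdot,\partial\Omega)\sum_jc_j\phi_j\in H_0^1(\Omega).$$

Consider (1.1) with $A=-\Delta$, the load $(-\Delta z_0,-\Delta\phi)$ and the admissible constraint

$$|\nabla z|\le G\big(\theta\,(y-w(x))^2\big).$$

Suppose $(y,\theta)$ is a solution. Then $\theta=\phi$, and $y$ is Lipschitz. It is the projection of $z_0$ on a set that contains $K_1$.

Take a ball compactly contained in $\{y\ne w\}$. In this ball, $|\nabla y|\le1$ a.e. on an open dense family of lines parallel to $e_j$. By continuity, $y$ is $1$-Lipschitz along all such lines, for every $j$. Hence $|\nabla y|\le1$ a.e. on $\{y\ne w\}$.

On $\{y=w\}$ we have $\nabla y=\nabla w$ a.e. Thus $y\in K_1$, which forces $y=w$. The bound is then identically $2$, so $y=z_0\notin K_1$. This contradiction shows that there is no solution.

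**Remark 1** Substituting $\theta=\phi$ gives a scalar gradient-constrained QVI with no solution. Its load is smooth, and its bound is a Carathéodory function with values in $[1,2]$. The Carathéodory assumption in [17, Example 4] must therefore be strengthened, for instance to continuity in the state that is uniform in $x$.

In the next two examples, $f\in X_2'$, $C$ is admissible with $l=1$, and $y(\theta)$ is the solution of

$$y\in K(\theta),\qquad\langle-\Delta y-f,z-y\rangle\ge0\quad\forall z\in K(\theta).$$

Mosco convergence of the sets implies strong convergence of these solutions [15].

**Example 2** *Distributed heating.* Let $-\Delta\theta=u$ with $\theta\in H_0^1(\Omega)$. For $\alpha>0$, minimize

$$\|y(\theta)-y_d\|_{L^2}^2+\alpha\|u\|_{L^2}^2\qquad\text{over }u\in L^2(\Omega).$$

Weak convergence of $u$ gives weak convergence of $\theta$ in $H^2_{loc}$. By Theorem 1 and the direct method, a minimizer exists whenever $d-k\le3$.

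Suppose now that $d-k\ge4$ and $L$ has constant rank. Take the constraint (4.4), $f=-\Delta z_0$, and $\phi$ from Theorem 2(ii) with $s=q=2$. Let $y_d$ be a weak cluster point of $Y(\phi/n)$. As in Theorem 3(iii), the controls $-\Delta\phi/n$ show that the infimum is $0$, and it is not attained.

For the gradient, optimal controls thus exist for all data exactly when $d\le4$. The argument by uniform convergence stops at $d=3$.

**Example 3** *Heating by measures.* Keep the same state equation, but let $u$ be a finite measure, with control cost $\alpha\|u\|_{\mathcal M(\Omega)}$. Weak-$*$ convergence of $u$ gives weak convergence of the duality solution $\theta$ in $W_0^{1,q}$ for $1<q<d/(d-1)$ [18]. Theorem 1 gives an optimal control whenever $k\ge d-1$. This covers gradient bounds in the plane and curl bounds in space, although the temperature may be unbounded.

## 6 Conclusion

For admissible first-order constraints, the least rank $k$ decides both the Mosco hypothesis of [2] and the existence of optimal controls. In $H_0^1$, each holds for all data precisely when $k\ge d-1$. Within this class, weakening the hypothesis cannot extend the existence theorem to any further operator $L$.

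Star-shapedness enters the proof of Theorem 1 only in the smoothing step. We have not treated general Lipschitz domains, bounds that vanish or are unbounded, or constraints of higher order.

## References

1. Adams, D.R., Hedberg, L.I.: Function Spaces and Potential Theory. Springer, Berlin (1996)
2. Adly, S., Bergounioux, M., Ait Mansour, M.: Optimal control of a quasi-variational obstacle problem. J. Glob. Optim. **47**, 421–435 (2010)
3. Allen, B., Bryden, E.: Sobolev bounds and convergence of Riemannian manifolds. Nonlinear Anal. **185**, 142–169 (2019). (Related to the scalar gradient case: Sobolev traces on curves are used there to control intrinsic distances.)
4. Alphonse, A., Hintermüller, M., Rautenberg, C.N.: Stability of the solution set of quasi-variational inequalities and optimal control. arXiv:1904.06231
5. Arroyo-Rabasa, A.: An elementary approach to the dimension of measures satisfying a first-order linear PDE constraint. Proc. Am. Math. Soc. **148**, 273–282 (2020)
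6. Arroyo-Rabasa, A., De Philippis, G., Hirsch, J., Rindler, F.: Dimensional estimates and rectifiability for measures satisfying linear PDE constraints. Geom. Funct. Anal. **29**, 639–658 (2019)
7. Ayoush, R., Stolyarov, D., Wojciechowski, M.: Sobolev martingales. Rev. Mat. Iberoam. **37**, 1225–1246 (2021)
8. Azevedo, A., Santos, L.: Convergence of convex sets with gradient constraint. J. Convex Anal. **11**, 285–301 (2004)
9. Christof, C., Wachsmuth, G.: Lipschitz stability and Hadamard directional differentiability for elliptic and parabolic obstacle-type quasi-variational inequalities. arXiv:2105.05895
10. Cioranescu, D., Murat, F.: Un terme étrange venu d'ailleurs. In: Nonlinear Partial Differential Equations and Their Applications, Collège de France Seminar, vol. II, pp. 98–138. Pitman, Boston (1982)
11. Dal Maso, G.: Some necessary and sufficient conditions for the convergence of sequences of unilateral convex sets. J. Funct. Anal. **62**, 119–159 (1985)
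12. De Philippis, G., Gennaioli, L., Pigati, A., Rindler, F.: Scale-invariant bounds on thin sets for measures satisfying a first-order PDE and the anisotropic Michael–Simon inequality. arXiv:2609.34573
13. Kunze, M., Rodrigues, J.F.: An elliptic quasi-variational inequality with gradient constraints and some of its applications. Math. Methods Appl. Sci. **23**, 897–908 (2000)
14. Menaldi, J.-L., Rautenberg, C.N.: On some quasi-variational inequalities and other problems with moving sets. arXiv:2106.13665
15. Mosco, U.: Convergence of convex sets and of solutions of variational inequalities. Adv. Math. **3**, 510–585 (1969)
16. Murat, F.: Compacité par compensation: condition nécessaire et suffisante de continuité faible sous une hypothèse de rang constant. Ann. Sc. Norm. Super. Pisa Cl. Sci. **8**, 69–102 (1981)
17. Rodrigues, J.F., Santos, L.: Variational and quasi-variational inequalities with gradient type constraints. arXiv:1809.02059
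18. Stampacchia, G.: Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. Ann. Inst. Fourier **15**, 189–257 (1965)
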